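# Order-preserving linear programming cannot shorten the horizon of two-person zero-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration (VSI) tries to reduce the number of iterations of value iteration (VI) by solving many Markov decision processes (MDPs) in parallel. We determine how far this idea can go. At each iteration we allow an algorithm to solve any collection of matrix games, linear programs and MDPs whose payoffs are nondecreasing affine functions of the costs and of earlier results. One such iteration solves any MDP. For Markov games, we prove that these algorithms gain almost nothing over VI. On a game with $s^{O(1)}$ states and any discount factor $\gamma$, every such algorithm of size and gain at most $2^s$ has worst-case error at least $\frac14\gamma^{O(s^3k)}-2^{-s}$ after $k\ge1$ iterations. The bound extends to adaptive choices from a random library of solution methods. It also shows that no monotone reformulation of subexponential size has a much shorter horizon.

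*Keywords:* Two-person zero-sum Markov game; Value iteration; Linear programming; Lower bound

## 1. Introduction

Let a two-person zero-sum Markov game (MG) be given by a finite state set $X$, finite action sets $A(x)$ for the minimizer and $B(x)$ for the maximizer, transition probabilities $p(y|x,a,b)$, and a discount factor $\gamma\in(0,1)$. Write $E$ for the set of triples $(x,a,b)$ and $c\in[-1,1]^E$ for the table of costs paid by the minimizer. We call $H=1/(1-\gamma)$ the *horizon*.

For a matrix $G$ whose rows belong to the minimizer, $\operatorname{val}G$ denotes its value in mixed actions. The equilibrium value function $V^*$ is the unique fixed point of
$$L(u)(x)=\operatorname{val}\Big[c(x,a,b)+\gamma\sum_{y}p(y|x,a,b)u(y)\Big]_{a,b}.$$
Value iteration (VI), due to Shapley (1953), applies $L$ repeatedly. Started from zero, its error in the maximum norm after $k$ iterations is at most $H\gamma^k$.

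Chang (2017) singled out two defects of VI: its rate is only linear, and its number of iterations grows with $H$. Extending his work on Markov decision processes (MDPs) (Chang, 2014), he proposed value set iteration (VSI). For a stationary policy $\pi$ of the minimizer, let $V^\pi$ be the optimal value function of the MDP that the maximizer then faces. VSI takes finite sets $\Delta_k$ of policies and computes
$$V_{k+1}=T(V_k,\Delta_k),\qquad T(u,\Delta)=L\Big(\min\Big\{u,\min_{\pi\in\Delta}V^\pi\Big\}\Big).$$
He asked which rates can be reached through the choice of these sets, in particular by sampling them at random or by drawing on other solution methods. Behind this lies a general question about dynamic programming. Can many exact solutions of one-player problems and matrix games, combined in an order-preserving way, replace the long sequential computation of VI?

The game itself is no longer an obstacle. A recent method of OpenAI approximates $V^*$ in time polynomial in the input length and in the logarithm of the inverse error (see Fearnley, 2026, and the extension by Ibsen-Jensen, 2026). That method steers by the signs of earlier residuals and is not an order-preserving iteration.

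The known lower bounds do not answer the question either. Those of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) impose a span condition, concern MDPs, and last for only about $|X|$ iterations. Those of Fijalkow, Gawrychowski, and Ohlmann (2018) concern algorithms built from universal graphs. Lower bounds for monotone real circuits, including bounds on depth that exceed the number of inputs (de Rezende et al., 2024; Göös, Maystre, Risse, & Sokolov, 2024), allow only gates with few arguments. The closest model is that of Oliveira and Pudlák (2019), whose gates are linear programs. They showed that it is superpolynomially stronger than monotone Boolean circuits and left strong lower bounds for it open.

In this note we define *matrix game iteration* (MGI), a class of algorithms that contains VI, VSI with any prescribed sets of policies, and order-preserving compositions of linear programs. One iteration of MGI solves any MDP. In contrast, we construct an MG with $s^{O(1)}$ states on which every MGI of size and gain at most $2^s$ needs
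$$k+1\ \ge\ \frac{H\ln(1/(8\epsilon))}{4400\,s^3}$$
to reach error $\epsilon\ge2^{-s}$ in $k$ iterations, for every $\gamma\ge1/2$. The gain measures amplification of the costs and is at most $H$ for VI and VSI. Since $H$ and $1/\epsilon$ may be exponential in $s$, both defects of VI persist for exponentially many iterations, even when exponentially large linear programs are solved at each one.

The proof uses several ideas from complexity theory. Comparing two inputs along a monotone computation goes back to Karchmer and Wigderson (1990), and factorizing slacks to Yannakakis (1991). Lemma 3 is standard, and Lemma 4 adapts estimates of Göös et al. (2016), Göös, Pitassi, and Watson (2017), and Kothari, Meka, and Raghavendra (2017). Discarding exceptional inputs node by node follows Garg et al. (2020). The doubling argument in Lemma 5 adapts the bound of Göös, Hollender, et al. (2024) on the coefficients of Sherali–Adams proofs. Our contribution is an induction that passes through exponentially many linear programs in succession, together with a game to which it applies.

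## 2. Matrix game iteration

Fix $X,A,B,p$ and $\gamma$. An MGI computes functions of the cost table $c$, which we call *nodes*.

**Matrix Game Iteration (MGI)**

1. **Initialization:** The nodes of depth $0$ are the costs $c_e$, $e\in E$, and the constant $0$.
2. **Loop:** For $t=1,\dots,k$, form finitely many matrices with entries
$$G_{ab}=\kappa_{ab}+\sum_h\omega_{abh}\,h,\qquad \kappa_{ab}\in\mathbb R,\quad\omega_{abh}\ge0,\tag{1}$$
where $h$ ranges over the nodes of depth less than $t$. Their values $g=\operatorname{val}G$ are the nodes of depth $t$.
3. **Output:** Return a designated node $\hat V$.

The matrix dimensions and the numbers $\kappa$ and $\omega$ may depend on $X,A,B,p,\gamma$ in any way, but not on $c$. The *size* of an MGI is its total number of matrix entries. The *gain* $\Gamma$ of a node is $1$ at depth $0$, and otherwise
$$\Gamma(g)=\max\Big\{1,\ \max_{a,b}\sum_h\omega_{abh}\Gamma(h)\Big\}.$$
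The gain of the MGI is that of its output. No bound is placed on the constants $\kappa$.

The next lemma collects the basic properties of MGI and shows how much a single iteration can do.

**Lemma 1.** *The following statements hold.*

1. *Every node $g$ is nondecreasing in $c$, and $|g(c)-g(c')|\le\Gamma(g)\|c-c'\|_\infty$.*
2. *Let $Q$ be a nonempty polytope of probability vectors $\psi$, defined by equations $D\psi=0$. Let the $r_b$ be expressions of the form (1). Then the maximum and the minimum of $\sum_b\psi_br_b$ over $Q$ can each be computed in one iteration, by a matrix with twice as many entries as $D$. In particular, one iteration solves any finite discounted MDP whose costs have the form (1).*
3. *For fixed $\Delta$ and nodes $u(x)$ of gain at most $H$, the function $T(u,\Delta)$ can be computed in three iterations, with size $O((|\Delta|+1)|X|^2|E|)$ and gain at most $H$.*

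**Proof.** Part (1) follows by induction, because $\operatorname{val}$ is nondecreasing and nonexpansive.

For the maximum in part (2), give the maximizer the columns $b$ and the minimizer the rows $(a,\pm)$, with entries $r_b\pm KD_{ab}$. A mixed action $\psi$ secures $\sum_b\psi_br_b-K\|D\psi\|_\infty$. By Hoffman (1952), the distance from a probability vector $\psi$ to $Q$ is at most a constant times $\|D\psi\|_\infty$. The $r_b$ are bounded uniformly in $c$. Hence one sufficiently large $K$ makes the value equal to the maximum over $Q$ for all $c$. For the minimum, exchange the players.

For an MDP with discount factor $\gamma'$, let $Q$ be the polytope of normalized occupation measures from the initial state (Puterman, 1994, Section 6.9), and let the $r_b$ be the costs divided by $1-\gamma'$.

For part (3), compute the $V^\pi(x)$ by part (2), with gain $H$. Next take the minima, which are matrix games with one column. Finally apply $L$, which gives gain at most $1+\gamma H=H$. ∎

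## 3. A lower bound for matrix game iteration

Throughout, $s$ is a sufficiently large integer and $[n]=\{1,\dots,n\}$. Set
$$\nu=60s^2,\qquad d=3\nu,\qquad w=80d^2,\qquad \lambda=1+6s(d+1),$$
$$n=6s(d+1)w+10s+1,\qquad m=19200\,n^3\nu,\qquad N=2^{3s}.$$

The game $M_s$ has an initial state $x_0$, states $(i,r)\in[n]\times[m]$, and states $(i,r,j)\in[n]\times[m]\times[n]$. We call the indices in $[n]$ *blocks*. All moves are deterministic, and only one player has a choice at each state:

- At $x_0$, the maximizer picks $r'$ and moves to $(1,r')$.
- At $(i,r)$, the minimizer picks $j$ and moves to $(i,r,j)$.
- At $(i,r,j)$, the maximizer picks $r'$ and moves to $(j,r')$.

There are $O(s^{37})$ states. Fix $\gamma\in(0,1)$ and $k\le2^s$, and put $\bar\ell=(k+1)\lambda$. For large $s$,
$$2mN\le2^{4s},\qquad(\bar\ell+1)n\le2^{2s},\qquad(n+1)^{5s}\le2^{s^2}.\tag{2}$$
Define integers $\theta_0\le\dots\le\theta_{\bar\ell}$ by $\theta_0=0$, $\theta_{\bar\ell}=N$, and $\theta_\ell=\lfloor\gamma^2\theta_{\ell+1}\rfloor$ for $1\le\ell<\bar\ell$.

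We use two families of cost tables. In both, the minimizer's moves cost zero.

The first family is indexed by $\sigma=((r_i,u_i))_{i\in[n]}\in\Sigma=\Omega^n$, where $\Omega=[m]\times\{N+1,\dots,2N\}$. In the table $c^\sigma$:

- the move $x_0\to(1,r_1)$ costs $\gamma^2(\theta_1-u_1)/(2N)$;
- each move $(i,r_i,j)\to(j,r_j)$ costs $(u_i-\gamma^2u_j)/(2N)$;
- every other move of the maximizer costs $-1$.

The second family is indexed by arrays $\tau\in\mathcal T=([2N]\times[n])^{[n]\times[m]}$, with entries $\tau_{ir}=(v_{ir},j_{ir})$. In the table $c^\tau$:

- each move $x_0\to(1,r')$ costs $-\gamma^2v_{1r'}/(2N)$;
- each move $(i,r,j)\to(j,r')$ with $j=j_{ir}$ costs $(v_{ir}-\gamma^2v_{jr'})/(2N)$;
- every other move of the maximizer costs $1$.

Let $\mathcal C_k$ be the set of all these tables. Note that $\ln|\mathcal C_k|\le s^{O(1)}$.

A *label* of block $i$ is a pair $(\ell_i,j_i)$, consisting of a *level* $\ell_i\in\{0,\dots,\bar\ell\}$ and a *pointer* $j_i\in[n]$. The block is *active* if $\ell_i\ge1$. It is a *sink* if it is active and points to itself. A *pattern* on $I\subseteq[n]$ assigns labels to the blocks of $I$, and a *labeling* is a pattern on $[n]$. A pair $(\sigma,\tau)$ *shows* a pattern on $I$ if
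$$\tau_{ir_i}=(u_i-\theta_{\ell_i},\,j_i)\qquad\text{for all }i\in I.$$
A pattern on $I$ is *legal* if both of the following hold:

- If $1\in I$, then block $1$ is active.
- If an active block $i\in I$ points to $j\in I$, then $\ell_j>\ell_i$.

In particular, a legal pattern has no sink.

The two families have different equilibrium values, but a legal pattern gives no evidence of this.

**Lemma 2.** *The following statements hold.*

1. *$V^*(x_0)\ge\frac12\gamma^{2\bar\ell}-2^{-s-1}$ under every $c^\sigma$, and $V^*(x_0)\le0$ under every $c^\tau$.*
2. *For each $e\in E$ there is a set $I_e$ of at most two blocks such that $c^\sigma_e\le c^\tau_e$ whenever $(\sigma,\tau)$ shows a legal pattern on $I_e$.*

**Proof.** Under $c^\sigma$, let the maximizer always enter block $j$ at $(j,r_j)$. Whatever the minimizer does, the discounted costs telescope to $\gamma^2\theta_1/(2N)$. Since $\gamma^2\theta_1\ge\gamma^{2\bar\ell}N-\bar\ell$, the first bound follows from (2). Under $c^\tau$, let the minimizer choose $j_{ir}$ at $(i,r)$. The costs then telescope to $0$.

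For part (2), a move of the minimizer needs only $I_e=\emptyset$. For a move $(i,r,j)\to(j,r')$, take $I_e=\{i,j\}$. Either $c_e^\sigma=-1$, or $c_e^\tau=1$, or we have $r=r_i$, $r'=r_j$ and $j=j_i$. In the last case,
$$c^\sigma_e-c^\tau_e=(\theta_{\ell_i}-\gamma^2\theta_{\ell_j})/(2N)\le0,$$
because $\ell_i=0$ or $\ell_j>\ell_i$. For a move from $x_0$, take $I_e=\{1\}$. Either $c_e^\sigma=-1$, or the difference is $\gamma^2(\theta_1-\theta_{\ell_1})/(2N)\le0$. ∎

Write $\mu$ for the uniform probability on $\Sigma$, on $\mathcal T$, or on their product. A *rectangle* is a set $F\times Y\subseteq\Sigma\times\mathcal T$. A nonempty set $F\subseteq\Sigma$ is a *cluster with core* $I$ if its members agree on $I$ and, for every $J$ disjoint from $I$, each value of $\sigma_J$ occurs in at most a fraction $(2/|\Omega|)^{|J|}$ of $F$.

**Lemma 3.** *For every integer $q\ge1$, any subset of $\Sigma$ can be partitioned into clusters and a remainder of measure at most $2^{-q}$. Each cluster has a core of size at most $q$ and measure at least $2^{-4sq}$.*

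**Proof.** Suppose the current remainder $S$ has measure greater than $2^{-q}$. Choose an inclusion-maximal $I$ for which some value of $\sigma_I$ occurs in at least a fraction $(2/|\Omega|)^{|I|}$ of $S$. The empty set qualifies, so such an $I$ exists. By maximality, the members of $S$ with this value form a cluster $F$ with core $I$. Moreover,
$$2^{-q}(2/|\Omega|)^{|I|}<\mu(F)\le|\Omega|^{-|I|}.$$
Thus $|I|<q$, and $\mu(F)\ge(2|\Omega|)^{-q}\ge2^{-4sq}$ by (2). Remove $F$ and repeat. ∎

For a labeling $z$, define a probability $P_z$ on pairs as follows. Draw $\sigma$ uniformly, and then draw $\tau$ uniformly subject to $(\sigma,\tau)$ showing $z$. The next lemma says that the probability of a rectangle built on a cluster depends only weakly on the labels outside the core.

**Lemma 4.** *Let $F$ be a cluster with core $I$, and let $Y\subseteq\mathcal T$. Let $\beta(z)$ be the probability that a uniform $\tau$ lies in $Y$, given that it shows $z_I$ with the members of $F$. Then the following statements hold.*

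1. *We have $|P_z(F\times Y)-\mu(F)\beta(z)|\le\frac14\mu(F)(\beta(z)+2^{-\nu})$. Consequently, if $z'_I=z_I$, then*
$$P_{z'}(F\times Y)\ge\tfrac12P_z(F\times Y)-2^{-\nu}\mu(F).$$
2. *Up to an error of at most $2^{-\nu}\mu(F)$, the function $z\mapsto P_z(F\times Y)$ is a sum of functions, each depending only on the labels of $I$ and of at most $\nu$ other blocks.*

**Proof.** Put $K=2Nn$. For $i\notin I$ and $(r,u)\in\Omega$, define
$$\xi_i(r,u)=K\,\mathbf 1[\tau_{ir}=(u-\theta_{\ell_i},j_i)]-1.$$
Let $\mathbb E_\tau$ denote expectation under the conditional law that defines $\beta$. The entries of $\tau$ outside the blocks of $I$ remain independent and uniform, so $\mathbb E_\tau\xi_i=0$. Conditioning on the remaining blocks multiplies this law by $\prod_{i\notin I}(1+\xi_i(\sigma_i))$. Therefore
$$P_z(F\times Y)=\mu(F)\sum_{J\cap I=\emptyset}\mathbb E_\tau[\mathbf 1_YZ_J],\qquad Z_J=\mathbb E_{\sigma\in F}\prod_{i\in J}\xi_i(\sigma_i).\tag{3}$$
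The term indexed by $J$ depends only on $z_{I\cup J}$, and the term $J=\emptyset$ is $\beta(z)$.

We bound the $\nu$th moment of $Z_J$, noting that $\nu$ is even. First consider one block $i$ and a sequence $(r^1,u^1),\dots,(r^\nu,u^\nu)$ in $\Omega$. Let
$$\Xi=\Big|\mathbb E_\tau\prod_{l=1}^\nu\xi_i(r^l,u^l)\Big|.$$
Group the factors by the value of $r^l$. Distinct groups are independent, and a group with one member makes $\Xi$ zero. Thus $\Xi\ne0$ requires at least $\nu/2$ of the $r^l$ to repeat an earlier value.

Suppose a group has $a$ members and $b$ distinct values of $u^l$. The entry of $\tau$ can match at most one of these values, and each value occurs at most $a-b+1$ times. The group therefore contributes at most $1+bK^{a-b}\le2^aK^{a-b}$ in absolute value.

Put $\Lambda=(80n)^2$. Let $S_l=1$ if $r^l$ is new, $S_l=\Lambda$ if $r^l$ is repeated but $(r^l,u^l)$ is new, and $S_l=\Lambda K$ otherwise. The preceding observations give
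$$\Xi\le2^\nu\Lambda^{-\nu/2}\prod_lS_l.$$
If the sequence is independent and uniform, the expectation of $S_l$ given the earlier terms is at most
$$1+\frac{\nu\Lambda}{m}+\frac{\nu\Lambda K}{mN}\le1+\frac{3n\nu\Lambda}{m}=2.$$
Hence $\mathbb E\,\Xi\le(20n)^{-\nu}$.

Now expand $Z_J^\nu$ using $\nu$ independent members of $F$. The law of each on $J$ is at most $2^{|J|}$ times the uniform law, and the blocks of $\tau$ are independent. It follows that
$$\mathbb E_\tau Z_J^\nu\le2^{\nu|J|}(20n)^{-\nu|J|}=(10n)^{-\nu|J|}.$$
By Hölder's inequality, the terms of the sum in (3) with $|J|=j$ have total absolute value at most $\beta^{1-1/\nu}10^{-j}$. Summing over $j>\nu$ proves part (2). Summing over $j\ge1$ and using $\beta^{1-1/\nu}\le2(\beta+2^{-\nu})$ proves the first inequality of part (1). The second follows because $\beta$ depends only on $z_I$. ∎

Call a rectangle $R$ *$\ell$-refuted* if one can assign to each $\sigma$ a set $I(\sigma)$ of at most $5s$ blocks so that no $(\sigma,\tau)\in R$ shows on $I(\sigma)$ a legal pattern with levels at most $\ell$. The following lemma will show that one matrix game, even an exponentially large one, uses up only $\lambda$ levels.

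**Lemma 5.** *Let $R_0=F_0\times Y_0$, where $F_0$ is a cluster with a core $I_0$ of size at most $5s$. Suppose that all pairs in $R_0$ show the same legal pattern $\zeta$ on $I_0$, with levels at most $\ell$, where $0\le\ell\le\bar\ell-\lambda$. Suppose also that*
$$\mathbf 1_{R_0}+\sum_Ra_R\mathbf 1_R=\sum_{R'}a'_{R'}\mathbf 1_{R'},\tag{4}$$
*where all $R$ and $R'$ are rectangles contained in $R_0$, the coefficients $a_R,a'_{R'}$ are positive with total at most $2^{5s}$, and every $R'$ is $(\ell+\lambda)$-refuted. Then $\mu(R_0)<2^{-51s^2}$.*

**Proof.** Suppose that $\mu(R_0)\ge2^{-51s^2}$, and put $\rho=2^{-55s^2}$. Call a labeling *admissible* if it extends $\zeta$, its levels are at most $\ell+\lambda$, block $1$ is active, and every active block either is a sink or points to a block of higher level. An admissible labeling is legal on every set of blocks that contains no sink. We construct a bounded function $W$ on admissible labelings and show that it can be doubled too many times.

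*Step 1: the function $W$.* Partition the first factor of each $R$ by Lemma 3 with $q=\nu$. For each $R'$, first split its first factor according to $I(\sigma)$, which gives at most $2^{s^2}$ classes by (2). Then partition each class in the same way. Discard the remainders and keep $R_0$ whole.

Call the resulting rectangles *pieces*. A piece $Q=F_Q\times Y_Q$ inherits a coefficient $a_Q$ and a side of (4). For a piece on the left, let $J_Q$ be its core. For a piece on the right, let $J_Q$ be the union of its core and its set $I(\sigma)$. We have $\sum_Qa_Q\mu(F_Q)\le2^{5s}+1$. Define
$$W(z)=\sum_{Q\text{ on the left}}a_QP_z(Q)\,\mathbf 1[J_Q\text{ contains no sink of }z]\ \ge0.$$

Take the expectation of (4) under $P_z$ for an admissible $z$. Since $\sigma$ is uniform, the discarded remainders contribute at most $2^{5s+s^2-\nu}$. A piece on the right has probability zero unless $J_Q$ contains a sink, because its rectangle is refuted. Up to the error from the remainders, $W(z)$ is therefore a signed sum of terms
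$$a_QP_z(Q)\,\mathbf 1[J_Q\text{ contains a sink of }z].$$
Apply Lemma 4(2) to each term. We obtain a function $\widetilde W$ such that
$$|W(z)-\widetilde W(z)|\le\rho\qquad\text{for all admissible }z.\tag{5}$$
This function is a linear combination of indicators of patterns, each of which involves at most $2\nu+5s\le d$ blocks and contains a sink.

Let $\beta$ be as in Lemma 4 for $R_0$ and $\zeta$, and put $\mu_0=\mu(F_0)\beta$. Every member of $Y_0$ satisfies the conditioning that defines $\beta$, so $\beta\ge\mu_0\ge\mu(R_0)$. Lemma 4(1)'s first inequality then gives $\mu_0/2\le P_z(R_0)\le2\mu_0$. Since $\zeta$ has no sink and all rectangles lie in $R_0$,
$$100\rho\le\mu_0/2\le W(z)\le2^{5s+2}\mu_0\qquad\text{for all admissible }z.\tag{6}$$

*Step 2: extending a labeling.* Start from the following admissible labeling. Use $\zeta$ on $I_0$. A block outside $I_0$ becomes a sink of level $\ell+1$ if it is block $1$ or if an active block of $I_0$ points to it. Every other block $i$ receives the label $(0,i)$.

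Among the blocks of this last kind, reserve $6s$ disjoint arrays, each consisting of $d+1$ layers of $w$ blocks. The choice of $n$ allows this. We proceed in $6s$ stages, each using a new array.

Let $z$ be the current labeling and $\ell'$ its largest level. Choose independent uniform bijections $\chi_1,\dots,\chi_{d+1}$ from $[w]$ to the layers of the next array. For $1\le q\le w$, obtain $z^{(q)}$ from $z$ as follows:

- For $v\in[q]$, block $\chi_j(v)$ receives level $\ell'+j$. It points to $\chi_{j+1}(v)$ if $j\le d$, and to itself if $j=d+1$.
- Every sink of $z$ keeps its level and now points to $\chi_1(1)$.

The levels stay at most $\ell+\lambda$ throughout all the stages, so these labelings are admissible. The sinks of $z^{(q)}$ are exactly the active blocks in the last layer.

Consider a piece counted in $W(z)$. Its core contains no sink of $z$. With probability at least $1-\nu/w\ge1/2$, the core also misses the single new path of $z^{(1)}$. Its labels are then unchanged, and the piece is still counted. Lemma 4(1) gives
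$$\mathbb E\,W(z^{(1)})\ge\tfrac14W(z)-\rho.\tag{7}$$

*Step 3: a polynomial.* We claim that there is a polynomial $f$ of degree at most $d$ such that $f(0)=0$ and $f(q)=\mathbb E\,\widetilde W(z^{(q)})$ for $1\le q\le w$.

It suffices to treat the indicator of one pattern occurring in $\widetilde W$. If its sink is not in the last layer, its probability is zero. Otherwise, since it involves at most $d$ blocks, it misses some layer $j\le d$. Its *late* part, in the layers after $j$, depends only on $\chi_{j+1},\dots,\chi_{d+1}$. The remaining *early* part depends only on $\chi_1,\dots,\chi_j$. Thus the two parts are independent.

By symmetry, the probability of the late part is unchanged if $[q]$ is replaced by a uniform $q$-subset of $[w]$. For fixed bijections, the late part is either impossible or requires $a$ specified elements to belong to that subset and $b$ others not to belong. With $(x)_a$ denoting the falling factorial, this has probability
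$$(q)_a(w-q)_b/(w)_{a+b}.$$
Here $a+b$ is at most the number of late blocks. Also $a\ge1$ because of the sink, so this polynomial vanishes at $q=0$.

For the early part, replace $[q]$ by the union of $\{1\}$ and a uniform $(q-1)$-subset of the other elements. The same argument gives a polynomial whose degree is at most the number of early blocks. Multiplying the two averaged polynomials proves the claim.

*Step 4: doubling.* Let $f_1$ and $f_2$ be the maxima of $|f|$ on $\{0,\dots,w\}$ and on $[0,w]$, respectively. Markov's inequality for polynomials (Cheney, 1966) states that $|f'|\le2d^2f_2/w=f_2/40$ on $[0,w]$. Hence $f_2\le f_1+f_2/80$, and so
$$|f(1)|\le f_2/40\le f_1/20.$$
By (5)–(7), $f(1)\ge W(z)/5$. Thus $|f(q)|\ge4W(z)$ for some $q\in[w]$. Since $W\ge0$, (5) gives $f(q)\ge-\rho$, so $f(q)$ is positive. By (5) again, some realization of $z^{(q)}$ satisfies $W(z^{(q)})\ge2W(z)$. Take it as the next labeling.

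After $6s$ stages we have $W\ge2^{6s-1}\mu_0$, which contradicts (6). ∎

We now state the main result. The game $M_s$ does not depend on $\gamma$, on $k$, or on the algorithm; only the cost table does. Write
$$\varepsilon_k=\tfrac14\gamma^{2200s^3(k+1)}-2^{-s}.$$

**Theorem 6.** *Let $s$ be sufficiently large, $\gamma\in(0,1)$ and $k\le2^s$. For every MGI on $M_s$ with at most $k$ iterations and with size and gain at most $2^s$, there is a table $c\in\mathcal C_k$ such that*
$$|\hat V(c)-V^*(x_0)|\ge\varepsilon_k.$$

**Proof.** Divide every node by its gain. In each entry, the weights now sum to at most one. By adding weight on the node $0$, we may assume that $\sum_h\omega_{abh}=1$. By Lemma 1(1), every node takes values in an interval of length $2$. Put
$$\eta=2^{-3s-1},\qquad\delta_g(\sigma,\tau)=g(c^\sigma)-g(c^\tau).$$

We process the nodes in order of depth. At each node of positive depth, we discard a set of measure at most $2^{3-2s}$ from $\Sigma$ and a set of measure at most $2^{-s^2}$ from $\mathcal T$. For a node $g$ of depth $t$, we assign to every surviving $\sigma$ a set $I_g(\sigma)$ of at most $5s$ blocks with the following property:

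> $(\ast)$ If a surviving pair shows on $I_g(\sigma)$ a legal pattern with levels at most $(k+1-t)\lambda$, then $\delta_g(\sigma,\tau)\le2t\eta$.

For $t=0$, this follows from Lemma 2(2). Now let $g=\operatorname{val}G$ have depth $t\ge1$, and put $\epsilon=2(t-1)\eta\le1$.

Let $\psi(\sigma)$ be optimal for the maximizer in $G(c^\sigma)$, and let $\varphi(\tau)$ be optimal for the minimizer in $G(c^\tau)$. The slacks
$$\alpha_a(\sigma)=\sum_b\psi_b(\sigma)G_{ab}(c^\sigma)-g(c^\sigma),\qquad \alpha'_b(\tau)=g(c^\tau)-\sum_a\varphi_a(\tau)G_{ab}(c^\tau)$$
are nonnegative. The constants $\kappa_{ab}$ cancel in $G(c^\sigma)-G(c^\tau)$, so
$$\delta_g+\sum_a\alpha_a\varphi_a+\sum_b\psi_b\alpha'_b=\sum_{a,b,h}\varphi_a\psi_b\,\omega_{abh}\,\delta_h.$$
In particular, each product $\alpha_a\varphi_a$ or $\psi_b\alpha'_b$ is at most $4$ everywhere. On any rectangle $R_0$ of surviving pairs where $\delta_g>\epsilon+\eta$, the identity can be rewritten as
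$$\begin{aligned}&\eta+(\delta_g-\epsilon-\eta)^++\sum_a\alpha_a\varphi_a+\sum_b\psi_b\alpha'_b+\sum_{a,b,h}\varphi_a\psi_b\,\omega_{abh}(\epsilon-\delta_h)^+\\&\qquad=\sum_{a,b,h}\varphi_a\psi_b\,\omega_{abh}(\delta_h-\epsilon)^+.\end{aligned}\tag{8}$$

We convert (8) into (4) using
$$x=\int_0^\infty\mathbf 1[x>v]\,dv\quad(x\ge0),\qquad(x-y)^+=\int_{-\infty}^{\infty}\mathbf 1[x>v]\,\mathbf 1[y\le v]\,dv.$$
The first formula handles a product of a nonnegative function of $\sigma$ and a nonnegative function of $\tau$. The second handles the positive part of a difference between a function of $\sigma$ and a function of $\tau$. In each case we get a finite positive combination of indicators of rectangles, whose coefficients sum to the maximum of the function.

Multiply these representations, intersect all rectangles with $R_0$, and divide by $\eta$. Since $G$ has at most $2^s$ entries, we obtain (4) with coefficients totaling at most $(2+13\cdot2^s)/\eta\le2^{5s}$. Every rectangle on the right consists of surviving pairs with $\delta_h>\epsilon$ for one node $h$ of depth less than $t$. By $(\ast)$, it is $(k+2-t)\lambda$-refuted.

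We can now choose what to discard. Group the surviving $\sigma$ according to the value of $g(c^\sigma)$, using at most $2^{3s+3}$ intervals of length $\eta$. Apply Lemma 3 with $q=5s$ to each group, and discard the remainders. Their total measure is at most $2^{3-2s}$. Every cluster has measure at least $2^{-20s^2}$, so there are at most $2^{20s^2}$ clusters. Let $I_g(\sigma)$ be the core of the cluster containing $\sigma$.

Take a cluster $F$ and a legal pattern $\zeta$ on its core with levels at most $(k+1-t)\lambda$. Let $Y$ consist of the surviving $\tau$ that show $\zeta$ with the members of $F$ and satisfy
$$g(c^\tau)<\min_{\sigma\in F}g(c^\sigma)-\epsilon-\eta.$$
If $Y$ is nonempty, Lemma 5 applies to $R_0=F\times Y$ and gives $\mu(Y)<2^{-31s^2}$. By (2), there are at most $2^{10s^2}$ patterns for each cluster. We discard all these sets $Y$, whose total measure is at most $2^{-s^2}$. Since $g$ varies by at most $\eta$ on each cluster, $(\ast)$ now holds for $g$.

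There are at most $2^s$ nodes of positive depth, so at least half of each of $\Sigma$ and $\mathcal T$ survives to the end. Let $R_0$ be the rectangle of survivors. Its first factor has measure at least $1/2$ and is therefore a cluster with empty core.

Suppose that the normalized output node $g$ had $\delta_g>2k\eta$ throughout $R_0$. Then $R_0$ would be $\lambda$-refuted by $(\ast)$. Lemma 5, applied with $\ell=0$ to the identity $\mathbf 1_{R_0}=\mathbf 1_{R_0}$, would contradict $\mu(R_0)\ge1/4$.

Undoing the normalization, we find a pair with
$$\hat V(c^\sigma)-\hat V(c^\tau)\le2^s\cdot2k\eta\le2^{-s}.$$
By Lemma 2(1), the absolute errors at these two tables sum to at least $\frac12\gamma^{2\bar\ell}-\frac32\cdot2^{-s}$. The theorem follows because $\lambda\le1100s^3$. ∎

The restriction $k\le2^s$ loses nothing, since an MGI of size $2^s$ has at most $2^s$ nonempty iterations. For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2/H$, which gives the iteration bound stated in the introduction. VI reaches error $\epsilon$ in $\lceil H\ln(H/\epsilon)\rceil$ iterations. Hence, for $2\le H\le2^{s/2}$ and $2^{-s}\le\epsilon\le1/16$, VI is optimal on $M_s$ within this class up to a factor polynomial in $s$.

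## 4. Value set iteration with a library of methods

VSI was intended as a framework for combining solution methods, and the methods to use may be decided while the algorithm runs. We next show that this freedom does not help.

A *method* is an operator $O$ on value functions that is computed by an MGI with additional initial nodes $u(x)$, $x\in X$. We require that $O(V^*)\ge V^*$ for every cost table, and that the outputs have gain at most $H$ when the $u(x)$ are assigned gain $H$. A *library* $\mathcal O$ is a finite nonempty set of methods. A *run* is any sequence with $V_0\equiv H$ and
$$V_{t+1}\ge\min_{O\in\mathcal O}O(V_t).$$
A run may choose a different method at every state and iteration, even with knowledge of $V^*$.

For example, let $\Delta$ be a pool of policies sampled without looking at the costs. By Lemma 1(3), $T(\cdot,\Delta)$ is a method. VSI started from $H$, with any choice of sets $\Delta_t\subseteq\Delta$, is a run of the library $\{T(\cdot,\Delta)\}$.

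**Theorem 7.** *Let $H\le2^s$ and $k(q+1)\le2^{s/4}$. Let $\mathcal O$ be a random library for $M_s$ whose law does not depend on $c$. Suppose that its methods take at most $q$ iterations each and have total size at most $2^{s/4}$. Then there is a cost table for which, with probability at least $1-2^{-s/4}$, every run satisfies*
$$V_k(x_0)-V^*(x_0)\ge\varepsilon_{k(q+1)}.$$

**Proof.** Suppose not, and write $\mathcal C=\mathcal C_{k(q+1)}$. Draw $\lceil2^{s/4}\ln|\mathcal C|\rceil$ independent libraries. By a union bound, with positive probability every $c\in\mathcal C$ has a run violating the inequality in at least one of them. Fix such an outcome, and let $\mathcal O^*$ be the union of these libraries.

Set $U_0\equiv H$ and $U_{t+1}=\min_{O\in\mathcal O^*}O(U_t)$. Methods are order-preserving, so induction gives $V^*\le U_t\le V_t$ for every run of any of these libraries. Thus $U_k(x_0)$ has error less than $\varepsilon_{k(q+1)}$ on all of $\mathcal C$. But it is computed by an MGI with $k(q+1)$ iterations, gain at most $H$, and size at most $2^{3s/4}s^{O(1)}\le2^s$. This contradicts Theorem 6. ∎

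Lemma 1(2) replaces an MDP of any horizon by a one-shot game of polynomial size. One might hope to replace an MG in a similar way by a larger game with a shorter horizon. The last result rules this out, even when the new game has simultaneous moves and exponentially many states.

**Theorem 8.** *Let $2\le H\le2^{s/5}$. Let $M'$ be an MG with horizon $H'$ and at most $2^{s/2}$ state–action triples, whose transitions and discount factor do not depend on $c$. Suppose that each cost of $M'$ has the form $\kappa+\sum_e\omega_ec_e$, with $\omega_e\ge0$ and $|\kappa|+\sum_e\omega_e\le2^{s/2}$. Suppose also that, for every cost table $c$ of $M_s$, the equilibrium value of $M'$ at a fixed state is within $1/10$ of $V^*(x_0)$. Then*
$$H'\ge H/(13000\,s^4).$$

**Proof.** We may assume that $H'\le H$. Run VI on $M'$ from zero for $k=\lceil sH'\rceil$ iterations. This is an MGI on $M_s$ with size at most $k2^{s/2}\le2^s$ and gain at most $2^{s/2}H'\le2^s$. Its error is at most $1/10+e^{-s}2^{s/2}H'$.

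For large $s$, Theorem 6 gives $\gamma^{2200s^3(k+1)}\le1/2$. Hence
$$2sH'\ge k+1\ge\frac{H\ln2}{4400s^3},$$
which proves the claim. ∎

## 5. Concluding remark

Exact order-preserving solvers remove the horizon entirely from a one-player problem. With two players, they reduce the worst-case number of iterations by at most a polylogarithmic factor in the size, the horizon and the inverse error. A substantially faster version of VSI must therefore leave this class, for example by constructing new policies from the costs. Policy iteration and policy switching do construct such policies, so our theorems do not cover them. Nor do they cover the polynomial-time algorithms cited in the introduction.

The results are asymptotic, and we have not tried to reduce the exponent $37$ in the number of states or the factor $s^3$ in the rate. The bound on the gain is used only to keep the margin $\eta$ exponentially small in $s$ rather than smaller. It remains to determine how far that bound can be relaxed, and whether Theorem 6 survives when semidefinite programs are allowed in place of linear ones.
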